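\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,parskip,booktabs,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\widehat{\mathcal{G}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rt}{r_{\mathrm{tot}}}
\newcommand{\nv}{n_{\mathrm{voc}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Undoing LoRA from a Single Transformer Checkpoint}
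\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textit{Weight-space auditing} asks whether a released language model has been altered,
and where. We prove that, under standard idealizations of pretraining, the released weights can also
determine the alteration itself. Each continuous symmetry of a transformer imposes an identity on
its trained weights, and these identities work as the parity checks of an error-correcting code.
We give two polynomial-time decoders that take one checkpoint with generic merged low-rank (LoRA)
updates of its query, key and value matrices, and return the original weights exactly. They use no
data and no second model. The first applies at any time of gradient flow from a random balanced
initialization, on any corpus. The second applies to regular stationary points of the weight-decayed
loss of a LLaMA-style model. In the second setting, for large vocabularies, we prove that the
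checks are generically complete, and that the largest recoverable rank of query adapters is
$\Theta(\min\{\sqrt d,\,d/L\})$ at width $d$ and depth $L$. We also prove that a metanetwork
invariant to all continuous symmetries cannot even detect a generic update, unless it raises
false alarms on unedited models.
\end{abstract}

\section{Introduction}
A \textit{metanetwork} reads the weights of another network and predicts its properties.
Wolanowsky, Bar-Shalom, Frasca and Maron \cite{gmt} recently built metanetworks for complete
transformer language models, with auditing as their motivation. Their networks respect a large
symmetry group, and they learn to tell whether a merged LoRA update \cite{lora} is present and
which matrices it changed. They do so without seeing the base model. The remaining symmetries,
such as rescalings of the normalization gains, are left there for future work.

This raises two questions. First, how much does a single checkpoint reveal about an edit? One sees
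only $W+BA$, where the matrix $W$ was trained on unknown data, and every matrix can be written in
this form in many ways. For this reason the method of Horwitz, Kahana and Hoshen \cite{detuning}
for recovering $W$ needs several different fine-tunes of the same base. Second, does an auditor
benefit from being invariant to more symmetries?

\textbf{Our approach.} We use the symmetries as a source of equations. The loss is constant along
a symmetry, so at a stationary point the weight penalty must also have zero derivative along it.
This gives identities that hold whatever the corpus was. A low-rank update violates them, and the
violation, or \emph{syndrome}, has low rank as well. We show that it can be decoded.

The most useful identity comes from rotations of the residual stream. It is a single $d\times d$
matrix equation, summed over all layers, in which each layer is conjugated by its own normalization
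gain. The gains therefore label the layers, and one subspace intersection per layer separates the
sum into its terms. The identities of the attention heads then remove the remaining ambiguity.

\textbf{Contributions.} We (i) recover the base model exactly from one checkpoint, for fused
adapters (Theorem~\ref{thm:fused}) and for separate adapters (Theorem~\ref{thm:separate});
(ii) show that generic stationary weights obey no other corpus-independent constraint
(Theorem~\ref{thm:complete}), and that the rank reached by the second decoder is optimal up to a
constant factor (Theorem~\ref{thm:threshold}); and (iii) show that full invariance removes all
corpus-independent evidence of a generic edit (Theorem~\ref{thm:invariant}).

\section{Related work}
Recovery of pre-fine-tuning weights was introduced in \cite{detuning}, where it is solved
empirically from several fine-tunes. Other integrity methods compare a model with its known base
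\cite{shang}, or write parity bits into the weights in advance \cite{sanai}. We know of no earlier
guarantee for recovery from one unprepared checkpoint.

That symmetries yield balance identities is well known \cite{du,arora,kunin}. For attention,
Kobayashi et al.\ \cite{kobayashi} prove that weight decay balances the query--key and
value--output pairs, and they report evidence of approximate balance in released models.
Conservation laws of transformers are studied in \cite{marcotte,lost}. Konda \cite{konda}
determines the full symmetry group of generic LLaMA-style decoders on soft tokens. These works do
not decode edits. Merrill and Medley \cite{merrill} use attention symmetries to defeat one specific
auditing method; Theorem~\ref{thm:invariant} concerns all invariant detectors.
Appendix~\ref{app:related} credits the techniques that we borrow.

\section{Method}
We first list the identities satisfied by trained weights (Section~\ref{sec:checks}), and then
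describe the two decoders (Sections~\ref{sec:fused} and~\ref{sec:separate}).

\subsection{Transformer Weight Space and Parity Checks}\label{sec:checks}

\textbf{Models.} We consider pre-norm causal decoders with $L$ blocks, width $d$, and $H\ge2$ heads
of dimension $d_k=d/H$. The vocabulary has $\nv>d$ tokens, and the embedding $E$ and unembedding
$F$ are untied. Residual vectors are rows, and $\cW$ is the weight space. In a block,
$Q,K,V\in\R^{d\times d}$ have column blocks $Q_h,K_h,V_h$, and the output matrix $O$ has row blocks
$O_h$. Normalization layer $a\in[2L+1]$ has a gain $\gamma_a$, with $D_a=\diag(\gamma_a)$. Its
\emph{reader} $W_a$ is the concatenation of the matrices applied to its output. Thus
$W_a=[Q,K,V]$ before attention, and $W_f=F$ for the final layer $f$. We treat two architectures.

The \emph{plain model} is that of \cite{gmt}. It has LayerNorm with shifts $\beta_a$, a two-layer
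MLP, and no rotary positions. We assume a smooth activation and a positive stabilizing constant
in LayerNorm.

The \emph{rotary model} follows LLaMA. It normalizes by $\nu(x)=x/\sqrt{\varepsilon+|x|^2/d}$ with
$\varepsilon>0$, and has no shifts. Rotary positions act on the \emph{planes}
$\{2p-1,2p\}$ of columns of $Q$ and $K$, with angles in $(0,\pi)$ that are distinct within a head.
The feed-forward map is $z\mapsto\sum_{j\le d_{\mathrm{ff}}}\operatorname{silu}(zg_j)(zu_j)o_j$ with
$d_{\mathrm{ff}}\ge d$. The vectors $g_j,u_j,o_j$ form the gate, up and down matrices.

A \emph{corpus} is a probability distribution $\pi$ on finitely many texts, and $\cL_\pi$ is its
next-token cross-entropy. We call $w$ \emph{stationary} if $\nabla\cL_\pi(w)+\lambda w=0$ for some
corpus $\pi$ and some $\lambda>0$.

\textbf{Checks.} Table~\ref{tab:checks} lists continuous symmetries. If $\xi$ is the vector field
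of one of them, its \emph{check} is the equation $\langle w,\xi(w)\rangle=0$. Rows (1)--(5) are
immediate. In row (6), the generator $\Omega=-\Omega^\top$ gives
$\langle w,\xi(w)\rangle=-\sum_a\tr(\Omega D_aW_aW_a^\top D_a^{-1})$. This vanishes for all $\Omega$
exactly when
\begin{equation}\label{eq:syndrome}
S(w):=\sum_{a=1}^{2L+1}\bigl(D_aW_aW_a^\top D_a^{-1}-D_a^{-1}W_aW_a^\top D_a\bigr)=0 .
\end{equation}
For the rotary model, $\cG$ denotes the group generated by rows (1), (2r) and (3)--(6). It acts on
weights with nonzero gains. Such weights are \emph{balanced} if they satisfy all these checks.

\begin{table}[t]
\caption{Symmetries and their checks. For the plain model we use rows (1), (2p) and (3). For the
rotary model we use all rows except (2p), with $\beta_a=0$. Here $\Lambda$ is positive diagonal,
$X$ is invertible, $s>0$, $R\in SO(d)$, and $Q^{(p)},K^{(p)}$ are the columns of plane $p$.}
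\label{tab:checks}
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
\bf Component & \bf Group action & \bf Check\\
\midrule
(1) Gain & $\gamma_a\Lambda,\ \beta_a\Lambda,\ \Lambda^{-1}W_a$
  & $(W_aW_a^\top)_{ii}=\gamma_{a,i}^2+\beta_{a,i}^2$\\[2pt]
(2p) Query--key & $Q_hX,\ K_hX^{-\top}$ & $Q_h^\top Q_h=K_h^\top K_h$\\[2pt]
(2r) Rotary query--key & the same, $X$ a complex scalar on each plane
  & $\|Q^{(p)}\|_F^2=\|K^{(p)}\|_F^2$\\[2pt]
(3) Value--output & $V_hX,\ X^{-1}O_h$ & $V_h^\top V_h=O_hO_h^\top$\\[2pt]
(4) Neuron & $su_j,\ s^{-1}o_j$ & $|u_j|^2=|o_j|^2$\\[2pt]
(5) Logit shift & $F+D_f^{-1}b\one^\top$ & $F\one=0$\\[2pt]
(6) Residual stream & $ER,\ OR,\ o_jR,\ D_a^{-1}R^\top D_aW_a$ & $S(w)=0$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}[Training enforces the checks; cf.\ \cite{du,kunin,kobayashi}]\label{lem:checks}
A stationary point satisfies every check that is defined at it. Along the gradient flow
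$\dot w=-\nabla\cL_\pi(w)-\lambda w$ of the plain model, the violations of checks \textup{(1), (2p)}
and \textup{(3)} at time $t$ are $e^{-2\lambda t}$ times their initial values.
\end{lemma}
\begin{proof}
Invariance gives $\langle\nabla\cL_\pi,\xi\rangle=0$, which proves the first claim. Each entry of
the three listed violations is $c=\langle w,Tw\rangle$, where $\xi(w)=Tw$ is a symmetry field and
$T$ is a symmetric operator. Hence $\dot c=2\langle\dot w,Tw\rangle=-2\lambda c$.
\end{proof}

\subsection{Decoding Fused Adapters}\label{sec:fused}
A \emph{fused adapter} of rank $r$ replaces $[Q,K,V]$ by $[Q,K,V]+BA$, with $B\in\R^{d\times r}$ and
$A\in\R^{r\times3d}$. This is how these three matrices are adapted in \cite{gmt}. Let $\cC$ be the
algebraic set of plain models whose attention sublayers satisfy (1), (2p) and (3). A \emph{random
balanced initialization} is a distribution with a density with respect to the surface (Hausdorff)
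measure of $\cC$.

\begin{theorem}[Exact recovery of fused adapters]\label{thm:fused}
Fix any corpus, any $\lambda\ge0$ and any time $t\ge0$. Let $w$ be the plain model reached at time
$t$ by gradient flow from a random balanced initialization. Add fused adapters to any set of blocks,
each with a rank $r$ satisfying
\begin{equation}\label{eq:fusedrank}
5Hr^2+r(r+1)/2\le d .
\end{equation}
With probability one, $w$ is such that for almost every choice of the factors a fixed algorithm
computes $w$ from the merged weights alone, by linear algebra of cost $O(Ld^3)$.
\end{theorem}

The algorithm is not told the ranks or the adapted blocks. The updates may be arbitrarily large,
and training need not have converged. In outline, the kernels of the violations of (2p) and (3)
reveal the column space of $B$. The same checks then confine the unknown part of the base to a
space of dimension $5Hr^2$, and check (1) determines it. The proof is in Appendix~\ref{app:fused}.

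\subsection{Decoding Separate Adapters}\label{sec:separate}
\emph{Separate adapters} replace each $M\in\{Q,K,V\}$ by $M'=M+B_MA_M$, with its own rank
$r_M\ge0$. We treat them in the rotary model. This case is harder, because check (2r) supplies only
$d/2$ numbers per block. We need explicit non-degeneracy conditions on the base. For an invertible
matrix $M$, write $m_j$ and $\hat m_j$ for the columns of $M$ and $M^{-\top}$.

\begin{definition}[Regular weights]\label{def:regular}
A rotary model with nonzero gains is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] Each attention gain has distinct squared entries. For any two different attention
normalizations $a,b$ and any quadruple $I=\{4j-3,\dots,4j\}\subseteq[d]$, the matrix with rows
$(1,\gamma_{a,i}^2,\gamma_{b,i}^2,\gamma_{a,i}^2\gamma_{b,i}^2)$, $i\in I$, is invertible.
\item[(R2)] In each block $Q,K,V$ are invertible, and the vectors $v_j,\hat v_j$ $(j\le d/2)$ are
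linearly independent. So are the vectors $\hat q_{2p-1},\hat q_{2p},\hat k_{2p-1},\hat k_{2p},t_p$
$(p\le d/5)$, where $t_p=q_{2p}$ for odd $p$ and $t_p=k_{2p}$ for even $p$.
\end{itemize}
\end{definition}

\begin{theorem}[Exact recovery of separate adapters]\label{thm:separate}
Let $w$ be a regular balanced rotary model, for example a regular stationary point for any corpus.
Add separate adapters whose ranks sum to $\rt$ over the whole model. Put $\psi(r)=12r^2+2r$, and
suppose that
\begin{equation}\label{eq:seprank}
8\rt\le d,\qquad\text{and in each block}\quad \psi(r_Q+r_K+r_V)\le d,\quad 5\psi(r_Q+r_K)\le d .
\end{equation}
Then for almost every choice of the factors, a fixed algorithm computes $w$ from the merged weights
alone, by linear algebra of cost $O(d\dim\cW)$.
\end{theorem}

The constants allow realistic shapes. For $d=4096$ and $L=32$, as in LLaMA-2-7B, adapters of rank
$8$ on all query and value matrices give the values $4096$, $3104$ and $3920$ in
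\eqref{eq:seprank}.

\textbf{The decoder.} Let $w'$ be the merged weights, and let $D_\ell$ and $W_\ell=[Q,K,V]$ belong
to the attention of block $\ell$. The Gram matrix of $W_\ell$ has changed by
$\Gamma_\ell=W'_\ell W_\ell'^\top-W_\ell W_\ell^\top$. We compute the column space $\cS$ of the
syndrome $S(w')$ and prove that
\begin{equation}\label{eq:locator}
\col\Gamma_\ell=D_\ell\cS\cap D_\ell^{-1}\cS\qquad\text{for every block }\ell .
\end{equation}
This identifies the adapted blocks and lets us read each $\Gamma_\ell$ off the syndrome. Two linear
systems per block, obtained from checks (3) and (2r), then give the updates. The details are in
Appendix~\ref{app:separate}.

\textbf{Approximate checks.} Both decoders are locally stable. Their error is at most a constant
times the violation of the checks plus the noise in the checkpoint
(Proposition~\ref{prop:stable}). This violation is $O(\|\nabla\cL_\pi+\lambda w\|/\lambda)$ near a
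stationary point. For the first decoder it is $O(e^{-2\lambda t})$ from any initialization.

\section{Limits of Auditing}\label{sec:limits}
We now ask whether another method could do better. The theorems of this section concern the rotary
model with $\nv\ge n_0$, where $n_0$ depends only on the rest of the architecture.

\subsection{Completeness of the Checks}
\textbf{Setup.} Put $\bar F=F(I-\one\one^\top/\nv)$. Call $w$ \emph{nondegenerate} if all gain
entries and all vectors $g_j,u_j,o_j$ are nonzero, and if $E$, $\bar F$, all readers and all
$Q,K,V,O$ have rank $d$. Let $\cB$ be the set of nondegenerate balanced weights whose final gain has
distinct squared entries. It is a nonempty analytic manifold (Lemma~\ref{lem:manifold}).

\begin{theorem}[The checks characterize stationary weights]\label{thm:complete}
There is a $\cG$-invariant set $\cO\subseteq\cW$ of nondegenerate weights, whose complement is the
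zero set of a nonzero analytic function, with the following properties.
\begin{enumerate}
\item[(i)] A point of $\cO$ is stationary if and only if it is balanced. In that case a suitable
corpus exists for every sufficiently small $\lambda>0$.
\item[(ii)] Almost every point of $\cB$ is regular and lies in $\cO$.
\item[(iii)] On a nonempty open subset of $\cB$, the stationary points in \textup{(i)} are local
minimizers for small $\lambda$.
\end{enumerate}
\end{theorem}

In particular, the hypotheses of Theorem~\ref{thm:separate} hold at true local minimizers of the
regularized language-modeling loss. The factors produced by LoRA training with gradient descent
are also covered, for almost every fine-tuning corpus and step size
(Proposition~\ref{prop:trained}).

\subsection{The Rank Threshold}
\begin{theorem}[Impossibility of recovery]\label{thm:threshold}
Consider updates $\Delta$ of one of the following kinds:
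\begin{enumerate}
\item[(a)] rank $r\le d$ on all query matrices, where $r\ge\min\{\sqrt d+1,\ d/(2L)+3/2\}$;
\item[(b)] rank $r$ with $2\le r\le d$ on one output, gate or down matrix.
\end{enumerate}
For almost every $w\in\cB$ and almost every $\Delta$, there is a curve $(w_s,\Delta_s)$ through
$(w,\Delta)$ with $w_s+\Delta_s=w+\Delta$. Each $\Delta_s$ has the same ranks as $\Delta$, each
$w_s$ is regular and stationary, and the $w_s$ compute pairwise different functions.
\end{theorem}

Theorem~\ref{thm:separate} removes query adapters of rank $r\le\min\{\sqrt{d/70},\,d/(8L)\}$ from
all blocks. Hence, for $d\ge\max\{70,8L\}$, the largest rank that any algorithm can remove without
knowledge of the corpus is
\[
\Theta\bigl(\min\{\sqrt d,\ d/L\}\bigr).
\]
Part (b) shows that some restriction on which matrices are adapted is necessary.

\subsection{Fine-tuning Detection}
\textbf{Setup.} A \emph{detector} is any map $\cW\to\{0,1\}$, where $1$ means that the model is
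flagged. It is \emph{sound} if it flags no stationary point.

\begin{theorem}[Invariance removes the evidence]\label{thm:invariant}
Let $w\in\cO$, and add adapters of positive rank to any nonempty set of matrices inside the blocks.
For almost every choice of the factors:
\begin{enumerate}
\item[(i)] the sound detector that tests checks \textup{(1), (3)} and \textup{(4)} flags the merged
model;
\item[(ii)] no sound $\cG$-invariant detector flags it, because its orbit contains a stationary
point.
\end{enumerate}
\end{theorem}

This is consistent with the experiments of \cite{gmt}, which use a smaller group and learn from a
population with a fixed base corpus. It does show that an auditor who wants guarantees across
corpora should record the checks before removing the remaining symmetries.

\textbf{Locating the edit.} At stationary points of the plain model, the matrix-level labels of
\cite{gmt} have a closed form. LayerNorm ignores multiples of $\one^\top$ in the residual stream.
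So adding $b\one^\top$ to $O$, or to the second MLP matrix $W^2$, is a symmetry, and its check is
$O\one=0$, or $W^2\one=0$. Check (1) covers the fused matrix and the first MLP matrix. Each of these
four identities involves exactly one adaptable matrix, and its violation is a nonzero polynomial in
the factors of that matrix. For almost all factors, the violated identities are therefore exactly
those of the adapted matrices.

\section{Conclusions}
The symmetries of a transformer put enough redundancy into its trained weights to correct low-rank
edits of the query, key and value matrices. We decoded such edits from one checkpoint, determined
the recoverable rank of query adapters up to a constant factor, and showed that a fully invariant
auditor cannot see this redundancy.

\textbf{Limitations and future work.} Our guarantees assume gradient flow or stationarity under an
$\ell_2$ penalty. We ran no experiments, and we make no claim about how well checkpoints trained
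with AdamW satisfy the checks, especially \eqref{eq:syndrome}. Our stability constants are not
quantified. Regularity excludes grouped-query attention and exactly rank-deficient heads, which
strong weight decay can produce \cite{kobayashi}. The bound $n_0$ given by our proof is large,
although the two decoders do not need it. Finally, Theorem~\ref{thm:invariant} shows that an editor
who deliberately rebalances the model removes the syndrome.

\appendix
\section{Extended related work}\label{app:related}
\textbf{Symmetries.} None of the transformations in Table~\ref{tab:checks} is new. See \cite{tran}
for attention, \cite{slice} for rotations of the stream, and \cite{konda} for the full list.
Balancing a point by minimizing the norm over its orbit is the idea of Kempf and Ness \cite{kn}.

\textbf{Decoding.} The intersection \eqref{eq:locator} is analogous to the support-recovery step
for low-rank parity-check codes \cite{lrpc}, with the gains in the role of field multipliers.
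Treating a quadratic expression as a new unknown is the standard linearization technique.

\textbf{Identifiability.} Section~\ref{sec:limits} needs the absence of further infinitesimal
symmetries on actual token sequences, which the soft-token theorem of \cite{konda} does not cover.
We prove what we need in Lemma~\ref{lem:kernel}. We borrow from \cite{konda} the use of exponentials
as independent coordinates, and of a limit in which the sublayers act in parallel (see also
\cite{lost}).

\section{Proofs of the theorems}\label{app:proofs}
\textbf{Notation and conventions.} We write $\odot$ for the entrywise product. A nonzero analytic
function on a connected manifold vanishes only on a null set. A \emph{rank condition} says that a
matrix, depending rationally on some variables, attains an a priori upper bound on its rank. It
amounts to the non-vanishing of a polynomial. So if it holds at one point, called a \emph{witness},
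it holds almost everywhere. Finitely many rank conditions may use different witnesses.

\subsection{Proof of Theorem \ref{thm:fused}}\label{app:fused}
\textbf{Proof overview.} We give the decoder for one block under three rank conditions. We then
construct balanced witnesses for them, and transport the conclusion along the flow.

\textbf{The decoder.} Let $w\in\cC$. Let $M$ range over the $3H$ matrices $Q_h,K_h,V_h$, and write
$M'=M+BA_M$. The first condition is:
\begin{itemize}
\item[(F1)] $B$ has rank $r$. For each $h$, the $4r$ rows of $A_{Q_h},A_{K_h},B^\top Q_h,B^\top K_h$
are independent, and so are the $2r$ rows of $A_{V_h},B^\top V_h$.
\end{itemize}

\emph{(1) The column space of $B$.} Compute
\[
T_h=Q_h'^\top Q_h'-K_h'^\top K_h',\qquad T_h'=V_h'^\top V_h'-O_hO_h^\top .
\]
We have $M'^\top M'-M^\top M=A_M^\top C_M+C_M^\top A_M$ with $C_M=B^\top M+\frac12B^\top BA_M$. By
(2p), $T_h=Z^\top JZ$, where $Z$ stacks $A_{Q_h},C_{Q_h},A_{K_h},C_{K_h}$ and $J$ is invertible. By
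(F1), $T_h$ has rank $4r$, and its kernel is the common kernel of the $4r$ rows in (F1). In the same
way, $\ker T'_h$ is the common kernel of the $2r$ rows. This reveals $r$; an unadapted block has
$T_h=0$ and is left unchanged.

Put $N_M=\ker T_h$ for $M=Q_h,K_h$, and $N_M=\ker T'_h$ for $M=V_h$. For $z\in N_M$ we have $M'z=Mz$
and $B^\top Mz=0$. So $\col B$ is known if
\begin{itemize}
\item[(F2)] the space $\sum_M MN_M$ has dimension $d-r$.
\end{itemize}
After changing the factorization of the update, we may assume that $B$ is a known matrix with
orthonormal columns.

\emph{(2) The row spaces.} Put $P=I-BB^\top$. Then $M=PM+BX_M$, where $PM=PM'$ is known and
$X_M=B^\top M$ is unknown. Checks (2p) and (3) give
\[
X_{Q_h}^\top X_{Q_h}-X_{K_h}^\top X_{K_h}=K_h^\top PK_h-Q_h^\top PQ_h,\qquad
X_{V_h}^\top X_{V_h}=O_hO_h^\top-V_h^\top PV_h .
\]
The right sides are known. By (F1), the column space of the first is
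$\col[X_{Q_h}^\top,X_{K_h}^\top]$, of dimension $2r$. That of the second is $\col X_{V_h}^\top$, of
dimension $r$. Let $\mathcal Y_M$ be the one of these spaces that belongs to $M$.

\emph{(3) A linear system.} With $W=[Q,K,V]$ and $Y=\sum_MX_MX_M^\top$, check (1) reads
\begin{equation}\label{eq:fusedlin}
\diag\Bigl(2\sum_MPMX_M^\top B^\top+BYB^\top\Bigr)
=\gamma\odot\gamma+\beta\odot\beta-\diag(PWW^\top P).
\end{equation}
The right side is known. Regard \eqref{eq:fusedlin} as a linear system in an arbitrary symmetric
$Y$ and in matrices $X_M$ with $\col X_M^\top\subseteq\mathcal Y_M$. It determines every $X_M$, and
hence the base, if
\begin{itemize}
\item[(F3)] the linear map on the left of \eqref{eq:fusedlin} is injective.
\end{itemize}
The three steps cost $O(d^3)$.

\textbf{Witnesses.} Where (F1) holds, (F2) and (F3) are rank conditions in $(W,B,A)$, because the
orthogonal projections onto all the spaces involved are rational. Fix $B$ with orthonormal columns.
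By \eqref{eq:fusedrank} we have $5r\le d_k$. So we can choose matrices $A_M,X_M$ with the
independence required in (F1) and with $\|X_M\|<1$. Set
\[
M=BX_M+P_M(I-X_M^\top X_M)^{1/2},
\]
where $P_M$ has $d_k\le d-r$ orthonormal columns in $(\col B)^\perp$. Then $M^\top M=I$, so (2p)
holds, and $B^\top M=X_M$, so (F1) holds. By the choice of $P_M$, we can make $PM$ send a given
subspace of $\R^{d_k}$ onto any subspace of $(\col B)^\perp$ of the same dimension.

For (F2), the dimensions of the $N_M$ sum to $H(3d_k-10r)\ge d$. So their images can be made to span
$(\col B)^\perp$.

For (F3), let $b_1,\dots,b_r$ be the columns of $B$. Let $z_1,\dots,z_{5Hr}$ be the images under
the matrices $PM$ of bases of the spaces $\mathcal Y_M$. Condition (F3) says that the vectors
$b_i\odot z_j$ and $b_i\odot b_{i'}$ $(i\le i')$ are independent. This property is unchanged by a
change of basis of $\col B$, and by adding vectors of $\col B$ to the $z_j$. It also implies that
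the $b_i$ and $z_j$ are jointly independent. It therefore suffices to find any vectors in $\R^d$
with this property: we then orthonormalize the $b_i$, project the $z_j$, and choose the $P_M$
accordingly.

Reserve one coordinate for each pair $i\le i'$, at which $b_i=b_{i'}=1$. Reserve one for each pair
$(i,j)$, at which $b_i=z_j=1$. Set all other entries to zero. By \eqref{eq:fusedrank} there are enough
coordinates. In a vanishing linear combination, the coordinates of the first kind force the
coefficients of all $b_i\odot b_{i'}$ to vanish. Those of the second kind then force the rest to
vanish.

\textbf{Transport along the flow.} Call $w\in\cC$ \emph{good} if, in each block and for each rank
satisfying \eqref{eq:fusedrank}, conditions (F1)--(F3) hold for some factors. They then hold for
almost all factors. The good points form a semialgebraic set.

Since $d_k<d$, each point of $\cC$ has $K_h=R_hQ_h$ and $O_h^\top=R'_hV_h$ with $R_h,R_h'\in SO(d)$.
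It also has $(\gamma_i,\beta_i)=(WW^\top)_{ii}^{1/2}(\cos\alpha_i,\sin\alpha_i)$ for some $\alpha_i$.
Conversely, these formulas always give a point of $\cC$. The parameters $(Q,V,(R_h)_h)$ range over a
connected analytic manifold that contains our witnesses. Hence the good points are dense in $\cC$.

For a nonempty semialgebraic set $X$ one has $\dim(\overline X\setminus X)<\dim X$
\cite[\S2.8]{bcr}. So the points that are not good have surface measure zero in $\cC$. The objective
is smooth and bounded below, so its gradient flow exists for all positive times. The time-$t$ map is
a diffeomorphism onto its image, and it maps $\cC$ into $\cC$ by Lemma~\ref{lem:checks}. Its inverse
is locally Lipschitz and so preserves null sets of Hausdorff measure. Thus $w$ is good with
probability one. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:separate}}\label{app:separate}
\textbf{Proof overview.} Again we give the decoder under three rank conditions. This time we
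construct witnesses for the given base, by varying only the factors.

For $M\in\{Q,K,V\}$ put $C_M=MA_M^\top+\frac12B_MA_MA_M^\top$, so that
\begin{equation}\label{eq:gram}
M'M'^\top-MM^\top=B_MC_M^\top+C_MB_M^\top,\qquad M'A_M^\top=C_M+\tfrac12B_MA_MA_M^\top .
\end{equation}
In block $\ell$ let $\rho_\ell=r_Q+r_K+r_V$ and
$U_\ell=[B_Q,C_Q,B_K,C_K,B_V,C_V]\in\R^{d\times2\rho_\ell}$. Then
$\Gamma_\ell=U_\ell J_\ell U_\ell^\top$ with $J_\ell$ symmetric and invertible. Let
$Z\in\R^{d\times4\rt}$ be the concatenation of the matrices $[D_\ell U_\ell,\,D_\ell^{-1}U_\ell]$.

\textbf{The decoder.}
\emph{(1) Separating the blocks.} Since $S(w)=0$,
\begin{equation}\label{eq:factor}
S(w')=\sum_\ell\bigl(D_\ell\Gamma_\ell D_\ell^{-1}-D_\ell^{-1}\Gamma_\ell D_\ell\bigr)
=Z\,\Bigl[\,\bigoplus_\ell\begin{pmatrix}0&J_\ell\\-J_\ell&0\end{pmatrix}\Bigr]Z^\top .
\end{equation}
Assume:
\begin{itemize}
\item[(S1)] $\rank Z=4\rt$;
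\item[(S2)] $\rank[D_\ell Z,\,D_\ell^{-1}Z]=8\rt-2\rho_\ell$ for each $\ell$.
\end{itemize}
The value in (S2) is the largest possible, because $U_\ell$ occurs in both halves. By (S1),
$\cS=\col S(w')$ equals $\col Z$. The space $D_\ell\cS\cap D_\ell^{-1}\cS$ contains $\col U_\ell$,
and by (S2) it has dimension $2\rho_\ell$. This proves \eqref{eq:locator}.

Choose a basis $\tilde U_\ell$ of each of these intersections, and write
$\Gamma_\ell=\tilde U_\ell\tilde J_\ell\tilde U_\ell^\top$. Equation \eqref{eq:factor} also holds
with $\tilde Z$ and $\tilde J_\ell$, and $\tilde Z$ is known and has full column rank. Multiplying
by a left inverse of $\tilde Z$ and by its transpose gives every $\tilde J_\ell$, and hence every
$\Gamma_\ell$.

\emph{(2) The value matrix.} Fix a block, and let $U$ be an orthonormal basis of
$\col\Gamma_\ell$. Suppose that $M'$ is invertible. By \eqref{eq:gram}, the columns of $B_M$ and of
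$M'A_M^\top$ lie in $\col U$. Therefore
\begin{equation}\label{eq:ansatz}
B_MA_M=UX_MU^\top M'^{-\top}
\end{equation}
for some square matrix $X_M$. Column $j$ of $M$ is thus $m_j=m_j'-UX_MU^\top\hat m'_j$, and
\[
|m_j'|^2-|m_j|^2=\phi^M_j(X_M,X_M^\top X_M),\quad\text{where}\quad
\phi^M_j(X,Y)=2\,m_j'^\top UXU^\top\hat m'_j-\hat m_j'^\top UYU^\top\hat m_j' .
\]
Each $\phi_j^M$ is a known linear form in $X$ and a symmetric matrix $Y$. By check (3),
$|v_j|^2=(OO^\top)_{jj}$. We solve
\begin{equation}\label{eq:vsys}
\phi^V_j(X_V,Y_V)=|v_j'|^2-(OO^\top)_{jj},\qquad j\in[d].
\end{equation}

\emph{(3) The query and key matrices.} Once $V$ is known, we subtract $V'V'^\top-VV^\top$ from
$\Gamma_\ell$. The result has column space $\col[B_Q,C_Q,B_K,C_K]$, and we replace $U$ by an
orthonormal basis of it. Then \eqref{eq:ansatz} holds for $M=Q,K$. By check (2r), we solve
\begin{equation}\label{eq:qsys}
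\sum_{j=2p-1}^{2p}\bigl(\phi_j^Q(X_Q,Y_Q)-\phi_j^K(X_K,Y_K)\bigr)
=\|Q'^{(p)}\|_F^2-\|K'^{(p)}\|_F^2,\qquad p\in[d/2].
\end{equation}
The true updates solve both systems. So the decoder returns $w$ provided that
\begin{itemize}
\item[(S3)] all $Q',K',V'$ are invertible, and the systems \eqref{eq:vsys} and \eqref{eq:qsys} have
trivial kernels.
\end{itemize}
Forming $S(w')$ costs $O(d\dim\cW)$, and the rest costs $O(Ld^3)$.

\textbf{Witnesses.} The invertibility in (S3) holds at zero factors. Replacing $U$ by $UT$, with $T$
invertible, substitutes $(TXT^\top,TYT^\top)$ for $(X,Y)$ in each form $\phi^M_j$. So the kernels in
(S3) may be tested with the columns of $U_\ell$ in place of an orthonormal basis. Thus (S1)--(S3)
are rank conditions in the factors, and they are unaffected by rescaling the $U_\ell$.

Given arbitrary matrices $B^\circ_M,C^\circ_M$, take $B_M=tB_M^\circ$ and
$A_M^\top=tM^{-1}C_M^\circ$. As $t\to0$, we have $[B_M,C_M]/t\to[B_M^\circ,C_M^\circ]$ and $M'\to M$.
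Rank is lower semicontinuous. It therefore suffices to satisfy each condition with $M'=M$ and with
freely chosen matrices $U_\ell$.

\emph{Conditions (S1) and (S2).} The $U_\ell$ have $2\rt\le d/4$ columns in total. Take them to be
the indicator vectors of different quadruples from (R1). Ranks then add over the quadruples. Let $u$
be a column of $U_m$. The vectors $D_m^{\pm1}u$ are independent, which gives (S1). In (S2), $u$
contributes the four vectors $D_\ell^{\pm1}D_m^{\pm1}u$. If $m\ne\ell$, multiplying row $i$ by
$\gamma_{\ell,i}\gamma_{m,i}$ turns them into the invertible matrix of (R1). If $m=\ell$, they are
$D_\ell^{-2}u,u,u,D_\ell^2u$, which have rank $3$ by the Vandermonde determinant. The total rank is
$8\rt-2\rho_\ell$.

\emph{Condition (S3).} Suppose that $U$ has $n=2\rho$ columns. The form $\phi_j^M$ is
$2x^\top Xz-z^\top Yz$ with $(x,z)=(U^\top m_j,U^\top\hat m_j)$. Consider the pairs
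\begin{equation}\label{eq:pairs}
(x,z)=(0,e_i+e_{i'})\ \ (i\le i'\le n)\qquad\text{and}\qquad (x,z)=(e_i,e_{i'})\ \ (i,i'\le n).
\end{equation}
There are $\psi(\rho)/2$ of them. If the form vanishes at all of them, then $Y=0$ and $X=0$.

By (R2), the values of $U^\top$ on $v_j,\hat v_j$ $(j\le d/2)$ can be prescribed freely. Since
$\psi(\rho_\ell)\le d$, all pairs \eqref{eq:pairs} can be realized, and then \eqref{eq:vsys} has
trivial kernel.

For \eqref{eq:qsys}, the values of $U^\top$ on the second family in (R2) can be prescribed freely.
For odd $p\le d/5$, let $U^\top$ vanish on $\hat q_{2p-1},\hat k_{2p-1},\hat k_{2p}$. Homogeneous
equation $p$ becomes $\phi^Q_{2p}(X_Q,Y_Q)=0$, with a pair $(x,z)$ of our choice. For even $p$,
exchange the roles of $Q$ and $K$. Since $5\psi(r_Q+r_K)\le d$, there are enough planes of each
parity to realize \eqref{eq:pairs}. So this kernel is trivial as well. \hfill$\blacksquare$

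\subsection{Proof of Theorem \ref{thm:complete}}\label{app:complete}
\textbf{Proof overview.} We describe the manifold $\cB$, and show that generic weights have no
infinitesimal symmetries other than those of $\cG$. Duality then produces a corpus for every generic
balanced point. A transversality argument shows that such points fill almost all of $\cB$.

In the coordinates $(\gamma_a,D_aW_a)$, row (1) of Table~\ref{tab:checks} changes only the gains,
and the other rows act by affine maps that do not involve the gains. So $\cG$ is a Lie group. At a
nondegenerate point, a generator is determined by the tangent vector it induces: the variation of
$E$ gives the rotation, those of the gains give row (1), and full rank gives the rest. Hence the
orbit has dimension $\dim\cG$.

\begin{lemma}\label{lem:manifold}
The set $\cB$ is nonempty, and the scalar equations making up the checks have independent
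differentials on it. Almost every point of $\cB$ is regular.
\end{lemma}
\begin{proof}
Suppose that $F$ has rank $d$ and $F\one=0$. For symmetric $T$, the variation
$\delta F=\frac12T(FF^\top)^{-1}F+b\one^\top/\nv$ changes $(FF^\top,F\one)$ by $(T,b)$. For $i\neq j$,
the final layer contributes a nonzero multiple of $(FF^\top)_{ij}$ to $S_{ij}$. So varying $F$ alone
controls checks (5), (6) and the final check (1), and it affects no other check. Next, each remaining
gain controls its own check (1). Finally, $K$, $O$ and $o_j$ control (2r), (3) and (4). The
differential is block triangular with surjective diagonal blocks, so it is surjective.

To construct a point of $\cB$, take $E$ of rank $d$, $Q=K=V=O=I$, and nondegenerate neurons
satisfying (4). Define the gains in the blocks by (1). Let $\gamma_f=t\gamma$, where $\gamma$ has
distinct positive entries. Check (6) prescribes the off-diagonal entries of $FF^\top$ independently
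of $t$, and check (1) prescribes the diagonal entries $t^2\gamma_i^2$. For large $t$ this matrix is
positive definite. Since $\nv>d$, it is realized by some $F$ with $F\one=0$.

Regularity is a finite list of analytic non-vanishing conditions, so it suffices to show that each
is dense in $\cB$. Any small change of the attention gains extends to a nearby point of $\cB$:
rescale the rows of $V$ to restore (1), then adjust $O$, then $F$. The determinants in (R1) are
nonzero polynomials, as the Vandermonde case $\gamma_{b,i}=\gamma_{a,i}^2$ shows. So (R1) is dense.

Likewise, any small change of $(Q,K,V)$ extends to a nearby point of $\cB$ after rescaling the
planes of $K$: adjust $O$, the gains and $F$. Rescaling columns does not affect (R2), so we only
need one unconstrained triple that satisfies (R2). Take
$V=\bigl(\begin{smallmatrix}I&0\\I&I\end{smallmatrix}\bigr)$. For $p\le d/5$, let $e_1,\dots,e_5$
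denote the $p$-th group of five coordinate vectors. Give $Q$ the columns $e_1,e_2+e_5$ in plane $p$
and the columns $e_3,e_4,e_5$ in planes beyond $d/5$. Give $K$ the columns $e_3,e_4+e_5$ in plane $p$
and $e_1,e_2,e_5$ in planes beyond $d/5$. Fill up both with the unused coordinate vectors. The five
vectors in (R2) are then $e_1,e_2,e_3,e_4$ and one of $e_2+e_5$, $e_4+e_5$.
\end{proof}

For a prompt $x$, let $J_x$ be the differential, with respect to $w$, of the centered logits after
$x$. Let $J$ collect the $J_x$ over all prompts of one or two tokens. Its kernel contains the
tangent space of the orbit. Define
\[
\cO=\{w\text{ nondegenerate}:\ \rank J\ge\dim\cW-\dim\cG\}.
\]
This set is $\cG$-invariant, and its complement is the zero set of an analytic function. On $\cO$,
the kernel of $J$ equals the tangent space of the orbit.

\begin{lemma}\label{lem:kernel}
If $\nv$ is sufficiently large, then $\cO$ is nonempty.
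\end{lemma}
\begin{proof}
Nondegenerate weights are dense, so it suffices to find one point with $\dim\ker J\le\dim\cG$. We
set all gains to $1$ and keep them fixed, since row (1) accounts for their variations. Let $\theta$
denote the other block parameters, and let $\kappa_0$ be the total dimension of rows (2r), (3), (4)
and (6). We must bound the dimension of the remaining kernel by $d+\kappa_0$.

\emph{(1) Eliminating $E$ and $F$.} We will take the output and down matrices small. On a one-token
input, every sublayer is then the identity plus a contraction, because $\nu$ is bounded and
Lipschitz. So the map from the embedding of a token to its last residual vector is an analytic
diffeomorphism of $\R^d$. We parametrize token $i$ by this last vector $y_i$ instead of its
embedding. The last residual vector of the prompt $(i,j)$ is then $\Phi_\theta(y_i,y_j)$ for an
analytic map $\Phi_\theta$.

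For $G\in\R^{d\times d}$, define the vector field
\[
\zeta_G(y)=yG+\frac{yGy^\top}{d\varepsilon}\,y .
\]
Differentiating $\nu$ shows that $\zeta_G(y)$ is the unique solution of $d\nu_y(\zeta)=\nu(y)G$.

Let $\bar F$ have rank $d$, and let the $\nu(y_i)$ span $\R^d$. A kernel vector satisfies
$d\nu_y(\delta y)\bar F+\nu(y)\delta\bar F=0$ at the last residual vector $y$ of each prompt. Hence
$\delta\bar F=-G\bar F$ for a unique $G$, and $\delta y=\zeta_G(y)$. One-token prompts now determine
all $\delta y_i$. Two-token prompts say that the function
\[
\mathcal T_\theta(\delta\theta,G)
=\delta\Phi+d_1\Phi(\zeta_G)+d_2\Phi(\zeta_G)-\zeta_G\circ\Phi
\]
vanishes at every pair $(y_i,y_j)$. Here $\delta\Phi$ is the derivative along $\delta\theta$, and
$d_m\Phi(\zeta)$ is the derivative in argument $m$ along $\zeta$ evaluated at that argument. The map
$\mathcal T_\theta$ is linear with a finite-dimensional domain, so finitely many evaluations detect
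its kernel. For large $\nv$ we can include these points among the $y_i$. The kernel to be bounded
then has dimension at most $d+\dim\ker\mathcal T_\theta$, where $d$ accounts for
$\delta F-\delta\bar F$. It remains to find $\theta$ with $\dim\ker\mathcal T_\theta\le\kappa_0$.

\emph{(2) A shallow limit.} From now on $y_1,y_2$ are free variables, and $z_m=\nu(y_m)$. Let
$\sigma$ be the logistic function, let $\Theta$ be the rotary matrix for a lag of one, and put
$N_h=V_hO_h$. Compared with its action on the second token alone, attention sublayer $\ell$ adds at
the second position
\[
\varphi_\ell(y_1,y_2)=\sum_{h}\sigma(s_h)(z_1-z_2)N_h,\qquad
\sqrt{d_k}\,s_h=z_2Q_h\Theta K_h^\top z_1^\top-z_2Q_hK_h^\top z_2^\top .
\]
Let $f_\ell(y)$ be the output of feed-forward branch $\ell$. For a vector field $\omega$, write
$[\omega,\varphi]=d_1\varphi(\omega)+d_2\varphi(\omega)-d\omega_{y_2}(\varphi)$.

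Multiply the output matrices by $\tau$ and the down matrices by $\tau'$, and do the same to their
variations. Then $\Phi=y_2+\tau\Psi+O(\tau^2)$, where
\[
\Psi=\sum_\ell d\chi_\ell\bigl(\varphi_\ell(\chi_\ell^{-1}y_1,\chi_\ell^{-1}y_2)\bigr).
\]
Here $\chi_\ell$ is the composition of the feed-forward sublayers $\ell,\dots,L$, and its
differential is taken at $\chi_\ell^{-1}y_2$. Thus $\mathcal T_\theta/\tau$ tends pointwise to
$\delta\Psi+[\zeta_G,\Psi]$ as $\tau\to0$. Since
$\chi_\ell=\mathrm{id}+\tau'\sum_{m\ge\ell}f_m+O(\tau'^2)$, we also have
\[
\Psi=\sum_\ell\varphi_\ell-\tau'\sum_\ell\sum_{m\ge\ell}[f_m,\varphi_\ell]+O(\tau'^2).
\]
Divide the feed-forward variations by $\tau'$, and let $\tau'\to0$. The limit is
\[
\mathcal T_0=\sum_\ell\bigl(\delta\varphi_\ell+[\omega_\ell,\varphi_\ell]\bigr),\qquad
\omega_\ell=\zeta_G-\sum_{m\ge\ell}\delta f_m .
\]
By lower semicontinuity of rank, it suffices to show that $\dim\ker\mathcal T_0\le\kappa_0$.

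\emph{(3) Isolating the heads.} Choose nondegenerate blocks in which each $[Q_h,K_h]$ has rank
$2d_k$. Require also that, over all blocks, the matrices $Q_h\Theta K_h^\top$ are linearly
independent over $\mathbb Q$, and that the gates $g_j$ are too. Almost every $\theta$ qualifies.

Fix $z_2$ outside a countable union of proper affine subspaces. The linear forms
$z_2Q_h\Theta K_h^\top z_1^\top/\sqrt{d_k}$ and $z_1g_j$ in $z_1$ are then independent over
$\mathbb Q$. Exponentials of distinct linear forms are linearly independent over the polynomials.
So the exponentials of our forms are algebraically independent over the rational functions of $z_1$,
and hence over the algebraic functions, on the open ball $\nu(\R^d)$. Note that $y_1$ is algebraic
in $z_1$. Therefore the $\sigma(s_h)$ are algebraically independent over the field $\mathbb F$
generated by the algebraic functions and the $e^{z_1g_j}$.

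Using $\sigma'=\sigma-\sigma^2$, we can write $\mathcal T_0$ as a combination of the functions
$\sigma'(s_h)$ and $\sigma(s_h)$ with coefficients in $\mathbb F$, and these functions are linearly
independent over $\mathbb F$. If $\mathcal T_0=0$, all the coefficients vanish. For head $h$ of
block $\ell$ this gives
\begin{align}
\bigl(\delta s_h+d_1s_h(\omega_\ell)+d_2s_h(\omega_\ell)\bigr)(z_1-z_2)N_h&=0,\label{eq:alpha}\\
(z_1-z_2)\delta N_h+\bigl(\tilde\omega_\ell(z_1)-\tilde\omega_\ell(z_2)\bigr)N_h
-(z_1-z_2)N_h\,\omega_\ell'(y_2)&=0.\label{eq:beta}
\end{align}
Here $\tilde\omega(\nu(y))=d\nu_y(\omega(y))$, and $\omega'$ is the Jacobian matrix acting on rows.
By continuity, both identities hold for all $z_2$.

\emph{(4) The kernel.} Differentiating \eqref{eq:beta} in $z_1$ shows that $N_h\omega'_\ell(y_2)$
does not depend on $y_2$. Each $V_h$ has full column rank and $O$ is invertible, so $\omega_\ell$ is
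affine. The $\delta f_m$ are bounded. So the cubic term of $\zeta_G$ vanishes, which means that $G$
is skew. Then $\sum_{m\ge\ell}\delta f_m$ is affine, bounded and zero at the origin, for every
$\ell$. Hence every $\delta f_m$ is zero.

View $\delta f_m$ as a polynomial in the algebraically independent functions $\sigma(zg_j)$. The
coefficient of $\sigma(zg_j)^2$ is $-(zg_j)(z\,\delta g_j)(zu_j)o_j$, so $\delta g_j=0$. The
coefficient of $\sigma(zg_j)$ then gives $\delta(u_jo_j)=0$. These are the variations of row (4).

Skew matrices $G$ account for at most the dimension of row (6), so it remains to consider $G=0$.
Then $\omega_\ell=0$, and \eqref{eq:beta} gives $\delta(V_hO_h)=0$. By full rank, these are the
variations of row (3). Equation \eqref{eq:alpha} gives $\delta s_h=0$. So
$\delta(Q_h\Theta K_h^\top)=0$, and $\delta(Q_hK_h^\top)$ is skew. The first fact gives
$\delta Q_h=Q_hX$ and $\delta K_h^\top=-\Theta^{-1}X\Theta K_h^\top$ for some $X$. The second then
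says that $Q_h(X-\Theta^{-1}X\Theta)K_h^\top$ is skew. Since $[Q_h,K_h]$ has full column rank, $X$
commutes with $\Theta$. The angles are distinct, so $X$ is a complex scalar on each plane, as in row
(2r). Altogether $\dim\ker\mathcal T_0\le\kappa_0$.
\end{proof}

\textbf{Proof of (i).} One direction is Lemma~\ref{lem:checks}. For the other, let
$y\in(\ker J)^\perp$, and write $y=\sum_xJ_x^\top c_x$ with vectors $c_x$ of zero sum. Set $c_x=0$
for prompts of more than two tokens. Let $\Pr_w(\cdot\mid x)$ be the prediction of the model. We
define a corpus $\pi$ on texts of any fixed length $n\ge3$. The first token is uniform, and
recursively
\begin{equation}\label{eq:corpus}
\pi(\cdot\mid x)={\Pr}_w(\cdot\mid x)+\lambda c_x/\pi(x),
\end{equation}
where $\pi(x)$ is the probability of the prefix $x$. For small $\lambda$, all these conditional
distributions are strictly positive. Then
\[
\nabla\cL_\pi(w)=\sum_x\pi(x)J_x^\top\bigl({\Pr}_w(\cdot\mid x)-\pi(\cdot\mid x)\bigr)=-\lambda y .
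\]
If $w\in\cO$ is balanced, it is orthogonal to the tangent space of its orbit, which is $\ker J$. So
we may take $y=w$, and $w$ is stationary.

\textbf{Proof of (ii).} Regularity is covered by Lemma~\ref{lem:manifold}. By analyticity, it
remains to show that $\cO$ meets every connected component of $\cB$.

Let $\mathfrak p$ be spanned by the generators of rows (1), (4), (5) and (6), and by the symmetric
generators of rows (2r) and (3). Its dimension is the codimension of $\cB$. For $\xi\in\mathfrak p$,
let $\mathsf H_w(\xi)$ be the second derivative of $\frac12\|w\|^2$ along the flow of $\xi$. This is
the derivative along $\xi$ of the function $\langle w,\xi(w)\rangle$, which vanishes on $\cB$. So if
$\mathsf H_w$ is positive definite, then $\mathfrak p\cdot w$ is complementary to $T_w\cB$. The
orbits through any neighborhood of $w$ in $\cB$ then cover an open subset of $\cW$. Since $\cO$ is
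dense and invariant, it meets this neighborhood. It is therefore enough to join any $w\in\cB$,
inside $\cB$, to a point where $\mathsf H$ is positive definite.

Put $D=D_f$, $\gamma=\gamma_f$ and $P=(FF^\top)^{-1/2}F$. For $t\ge1$, replace $(\gamma,F)$ by
\[
\Bigl(t\gamma,\ \bigl(FF^\top+(t^2-1)D^2\bigr)^{1/2}P\Bigr).
\]
This changes neither the ratios of the gains nor the off-diagonal entries of $FF^\top$, and the
path stays in $\cB$. Split $\xi$ into a part $\xi_0$ inside the blocks, a rotation $\Omega$, a
final scaling $\diag(\alpha)$ and a shift $b$. Then $\mathsf H$ is a sum of three terms.
\begin{itemize}
\item The parameters other than $(\gamma_f,F)$ give a form in $(\xi_0,\Omega)$ that does not depend
on $t$. For $\Omega=0$ it equals $2\|\xi_0(w)\|^2$, because $\xi_0$ is a symmetric linear field. This
is positive definite in $\xi_0$.
\item The part $F-\bar F$ is zero on $\cB$, and it gives a positive definite form in $b$ alone.
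\item By homogeneity, $(\gamma_f,\bar F)$ gives $t^2(\mathsf H_\infty+o(1))$, where $\mathsf H_\infty$
is the form in $(\alpha,\Omega)$ at the point $(\gamma,DP)$.
\end{itemize}
The form $\mathsf H_\infty$ is the second derivative at $s=0$ of
\[
\tfrac12\sum_i\Bigl(\gamma_i^2e^{2s\alpha_i}
+\gamma_i^{-2}e^{-2s\alpha_i}\bigl(e^{-s\Omega}D^4e^{s\Omega}\bigr)_{ii}\Bigr).
\]
It equals
$4\sum_i\gamma_i^2\alpha_i^2+\sum_{i<j}\Omega_{ij}^2(\gamma_j^4-\gamma_i^4)(\gamma_i^{-2}-\gamma_j^{-2})$,
which is positive definite because the $\gamma_i^2$ are distinct. Hence $\mathsf H$ is positive
definite for large $t$.

\textbf{Proof of (iii).} Take the nonempty open set of points $w\in\cB\cap\cO$ at which
$\mathsf H_w$ is positive definite. Use the corpus \eqref{eq:corpus} with $n=3$ and $y=w$. The skew
generators of rows (2r) and (3) generate a compact group that preserves the regularized loss. So it
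suffices to work on a subspace $\mathcal N$ complementary to the tangent space of its orbit.

The Hessian of the regularized loss at $w$ has the form $P_\lambda+\lambda M$, with $M$ independent
of $\lambda$. The Gauss--Newton term $P_\lambda$ has kernel $\ker J$, and
$P_\lambda\succeq cJ^\top J$ for some $c>0$ and all small $\lambda$. On $\ker J$, the form $M$ is the
Hessian of $\frac12\|w\|^2$ restricted to the $\cG$-orbit. It has the compact directions in its
kernel and equals $\mathsf H_w$ on $\mathfrak p$. So $M$ is positive definite on
$\mathcal N\cap\ker J$. Hence $P_\lambda+\lambda M$ is positive definite on $\mathcal N$ for small
$\lambda$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:threshold}}
Let $\mathcal M$ be the analytic manifold of updates with the given ranks, and consider the merge map
$\cB\times\mathcal M\to\cW$, $(w,\Delta)\mapsto w+\Delta$. We first show that its differential has a
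nonzero kernel almost everywhere. By Lemma~\ref{lem:manifold}, we need a nonzero vector tangent to
$\mathcal M$ that preserves all checks at $w$ to first order.

Write the update of a matrix $M$ as $BA$, where $A$ has orthonormal rows. For a skew
$\Omega\in\R^{r\times r}$, the variation $\delta M=MA^\top\Omega A$ is tangent to $\mathcal M$ and
satisfies $\delta(MM^\top)=0$.

\emph{Case (b).} The matrix $M$ enters the checks only through $MM^\top$. Almost everywhere
$MA^\top\ne0$, and since $r\ge2$, some $\Omega$ gives $\delta M\neq0$.

\emph{Case (a) with $r\ge\sqrt d+1$.} Take $M=Q$ in one block. Since $Q$ is invertible, the
variations above form a space of dimension $r(r-1)/2>d/2$. They preserve all checks except the $d/2$
equations (2r) of that block. So one of them, not zero, preserves all checks.

\emph{Case (a) with $r\ge d/(2L)+3/2$.} The query matrices occur in $Ld$ equations of type (1), in
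$Ld/2$ of type (2r), and in $d(d-1)/2$ of type (6). This is fewer in total than
$Lrd\le Lr(2d-r)=\dim\mathcal M$.

An analytic map has locally constant rank on an open set of full measure. By
Theorem~\ref{thm:complete}(ii), we may also assume that $w$ is regular and lies in $\cO$, and these
are open conditions. The constant rank theorem gives a curve $(w_s,\Delta_s)$ with constant sum and
$\dot w_0\ne0$. Each $w_s$ is stationary by Theorem~\ref{thm:complete}(i).

The vector $\dot w_0$ changes matrices of one type only. No nonzero vector tangent to the orbit
does so. Indeed, fixing $E$, the gains and $F$ excludes rows (6), (1) and (5), and each of rows (2r),
(3) and (4) changes two types. Hence $J\dot w_0\ne0$, and the $w_s$ compute pairwise different
functions for small $s$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:invariant}}
(i) The detector is sound by Lemma~\ref{lem:checks}. Every matrix inside a block has its squared row
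norms in one of the checks (1), (3), (4). Make the update of one adapted matrix large, and set all
other factors to zero. This violates that check. So the violation is a nonzero polynomial in the
factors.

(ii) The analytic function defining $\cO$ is nonzero at zero factors. So the merged model $w'$ lies
in $\cO$ for almost all factors. We claim that the norm attains its minimum on the orbit of $w'$.

Consider the group elements that keep the norm below a given bound. The gains are then bounded, and
so are the matrices $D_aW_a$, $O_h$ and the vectors $o_j$. By nondegeneracy, the matrices
$X^{\pm1}$ in rows (2r) and (3), the scalars $s^{\pm1}$ in row (4) and the shift in row (5) are
bounded. The rotation ranges over a compact group. It follows that the $d$-th singular value of each
$D_aW_a$ is bounded away from zero. Since $W_a$ is bounded, the gains are bounded away from zero as
well. So these group elements form a compact set, which proves the claim.

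A minimizer is orthogonal to the tangent space of the orbit, so it is balanced. It lies in $\cO$,
so it is stationary by Theorem~\ref{thm:complete}(i). A sound detector does not flag it, and an
invariant detector gives the same answer on $w'$. \hfill$\blacksquare$

\section{Approximate checks and trained adapters}
Let $c(w)$ be the vector of violations of the checks that define $\cC$ or $\cB$, respectively.

\begin{proposition}[Stability]\label{prop:stable}
Let $w_0\in\cC$ have nonzero gains and heads of full rank, and let the update $\Delta_0$ satisfy
\textup{(F1)--(F3)}. Alternatively, let $w_0\in\cB$ and let $\Delta_0$ satisfy \textup{(S1)--(S3)}.
Given the ranks, the corresponding decoder has an implementation $\mathrm{Dec}$ such that
\[
\|\mathrm{Dec}(w+\Delta+e)-w\|\le C\bigl(\|c(w)\|+\|e\|\bigr)
\]
for all $w$ near $w_0$, all factors near those of $\Delta_0$, and all small $e\in\cW$. The constant
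$C$ depends on $(w_0,\Delta_0)$.
\end{proposition}
\begin{proof}
Compute each column space and kernel as a singular subspace of the known dimension. Compute an
intersection as the kernel of the sum of the two complementary projections, and solve linear systems
by least squares. At $w_0+\Delta_0$, each singular subspace has a spectral gap, and each system has
full column rank. So $\mathrm{Dec}$ is smooth, and hence Lipschitz, near that point.

The checks have independent differentials at $w_0$. For $\cB$ this is Lemma~\ref{lem:manifold}, and
for $\cC$ it follows by varying $\gamma$, $K_h$ and $O_h$. So some $\bar w$ within distance
$O(\|c(w)\|)$ of $w$ satisfies them exactly. The rank conditions are open, so
$\mathrm{Dec}(\bar w+\Delta)=\bar w$. The Lipschitz bound gives the claim.
\end{proof}

\begin{proposition}[Trained adapters]\label{prop:trained}
Let $w\in\cO$ be regular and balanced, and let the ranks satisfy \eqref{eq:seprank}. Initialize the
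factors $B_M$ with a joint density, and set $A_M=0$. Run $T\ge1$ steps of gradient descent on the
factors, with step size $\eta$, on a corpus $\pi$ of texts of length $n\ge3$. For almost every
$(\pi,\eta)$, the decoder of Theorem~\ref{thm:separate} returns $w$ with probability one.
\end{proposition}
\begin{proof}
The decoder succeeds outside the zero set of a nonzero polynomial in the factors. The final factors
$(B,A)$ are analytic in the initial value $B^0$, in $\pi$ and in $\eta$. By Fubini's theorem, it
suffices to show that they cover an open set for some $\eta>0$.

The map $(B^0,\pi)\mapsto(B,A/\eta)$ extends analytically to $\eta=0$. There it is given by $B=B^0$
and $A_M/\eta=-T(B^0_M)^\top\nabla_M\cL_\pi(w)$, which is affine in $\pi$. By \eqref{eq:corpus},
variations of $\pi$ move the gradient in every direction of $(\ker J)^\perp$. So the map is a
submersion unless some nonzero update of the form $(B_M^0A_M)_M$ lies in $\ker J$.

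A vector tangent to the orbit that changes only $Q,K,V$ comes from row (2r). If it is nonzero and
has this form, then $\col Q^{(p)}\subseteq\col B_Q^0$ for some plane $p$ of some block. This fails
for almost every $B^0$. The map is thus a submersion at some point for $\eta=0$, and hence for all
small $\eta>0$.
\end{proof}

\end{document}
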